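# The Price of Unmatched Uncertainty: Cube-Root Regret for Adaptive Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive control of stochastic nonlinear systems whose uncertainty cannot be cancelled at the moment it acts. Examples are strict-feedback systems, and systems with input delay and state-dependent regressors. The comparator knows the parameters and cancels the conditional mean of the uncertainty. Under smoothness and incremental stability, we show that the optimal high-probability regret is $\widetilde\Theta(T^{1/3})$. The upper bound holds on a single trajectory without persistence of excitation, and it is attained in polynomial time when the noise is i.i.d. with an unknown law. The lower bound holds for one fixed five-dimensional system at every delay $k\ge1$. With a known noise law, the regret is polylogarithmic if the delay or the state dependence is removed, so matched and unmatched uncertainty are provably separated. We also show that every certainty equivalence law has worst-case regret $\Omega(\sqrt T)$, whatever its estimator.

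## 1 Introduction

Adaptive nonlinear control classifies uncertainty by its distance from the input. Matched uncertainty can be cancelled directly. Extended matching places it one integrator away, and backstepping treats longer chains (Kanellakopoulos et al., 1991; Krstić et al., 1995). All of these classes admit asymptotic guarantees, so the classical theory does not say how much performance is lost beyond matching.

Regret offers a way to ask this question. Boffi, Tu and Slotine (2020) proved an $\widetilde O(\sqrt T)$ bound for matched uncertainty, and an $\widetilde O(k\sqrt T)$ bound for a $k$-step input delay with a state-independent regressor. They suggested that regret measures the gap between matching and extended matching. Their results are upper bounds, and they left open both state-dependent regressors and general extended matching.

In this work, we determine the gap for the regret that is realized along the trajectory. For smooth systems with input delay $k$, regressor $Y$ and a known noise law, the worst-case rates are as follows.

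| Setting | High-probability regret |
|---|---|
| $k=0$, or $Y$ independent of the state | $O(\log^2T)$ |
| $k\ge1$ and $Y$ state-dependent | $\widetilde\Theta(T^{1/3})$ |
| The same, restricted to certainty equivalence | $\widetilde\Theta(\sqrt T)$ |

The second row is our main result. Its upper bound also holds in expectation, and it extends to strict-feedback systems of any order and to unknown i.i.d. noise.

The exponent has a short explanation. A controller that cancels the uncertainty need not minimize the cost. Estimation errors therefore affect the cost at first order, through the gradient of the comparator's cost-to-go. A small step against this gradient absorbs them. Under matching, the gradient is known. Without matching, it depends on *derivatives* of the uncertainty, which the comparator's trajectory need not reveal. Probing at amplitude $\delta$ costs $\delta^2T$ and reduces the first-order loss to $\widetilde O(1/\delta)$. These balance at $\delta=T^{-1/3}$.

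## 2 Related Work

The closest work is Boffi et al. (2020). We use their coupling of the two trajectories, their notion of incremental stability and their online Newton estimator (Hazan et al., 2007). Karapetyan et al. (2024) obtain finite regret for noise-free matched systems under an excitation condition. Yeh and Kokotović (1995) study the stability of discrete-time backstepping. Zhang et al. (2026) combine certainty equivalence with decaying probing to track an oracle trajectory asymptotically. Our comparator is the nonlinear version of the predictor of Åström and Wittenmark (1973). For linear systems with the output-variance cost, which that predictor minimizes, logarithmic regret is classical (Lai and Ying, 1991).

Against an optimal comparator, the familiar rates are $\log T$ and $\sqrt T$. This is so for LQR (Cassel et al., 2020; Simchowitz and Foster, 2020) and for episodic nonlinear control (Kakade et al., 2020; Wang et al., 2025). In LQR, the fast rate is governed by whether closed-loop data identify the controller (Faradonbeh et al., 2020; Liu, 2026). Assumption 4.3 below is a condition of this type. Our results show that a third rate appears when the comparator is identifiable but not optimal. We know of no earlier $o(\sqrt T)$ bound in our unmatched setting, and of no lower bound separating it from the matched one.

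Our proofs use several standard ideas: nonlinear damping (Krstić et al., 1995), performance difference identities (Kakade and Langford, 2002), and gradient estimation by random perturbation (Flaxman et al., 2005). Lin et al. (2024) bound errors in model derivatives by errors in model values when every state direction is randomly perturbed, and use this to bound local regret. Our Lemma B.4 has a similar purpose, but perturbs only the input and compares entire cost-to-go gradients.

## 3 Problem Statement

Our principal model is the delayed system
$$x_{t+1}=f(x_t,t)+B(x_t,t)\big(u_{t-k}-Y(x_t,t)\alpha\big)+w_t. \tag{3.1}$$
The state $x_t\in\mathbb R^n$ is observed, $u_t\in\mathbb R^d$, and $f,B,Y$ are known. The unknown $\alpha$ lies in $\mathcal C=\{\theta\in\mathbb R^p:\|\theta\|\le D\}$. The $w_t$ are independent and centered, with $\|w_t\|\le W$. Let $\mathcal F_t$ contain all randomness before time $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

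Exact cancellation would require knowing $x_{t+k}$ at time $t$. The oracle therefore plays
$$u_t=\mathbb E_t\big[Y(x_{t+k},t+k)\alpha\big]. \tag{3.2}$$
This is well defined because $u_t,u_{t+1},\dots$ do not affect $x_{t+k}$. It coincides with the oracle of Boffi et al. (2020) in both of the cases they treat.

Our second model is the strict-feedback system
$$x^i_{t+1}=x^{i+1}_t+\varphi_i(x_t^{1:i},t)^\top\alpha+w^i_t,\qquad 1\le i\le n,\qquad x^{n+1}_t:=u_t. \tag{3.3}$$
Here the oracle makes $\mathbb E_t x^1_{t+n}$ equal to a bounded reference $x^{\rm ref}_{t+n}$. It plays $u_t=x^{\rm ref}_{t+n}-\sum_i\mathbb E_t\varphi_i(x^{1:i}_{t+n-i},t+n-i)^\top\alpha$.

Both models have the form
$$z_{t+1}=F_t(z_t)+S_t(z_t)u_t+G_t(z_t)\alpha+w_t,\qquad z_t\in\mathbb R^N, \tag{3.4}$$
with no relation imposed between $S_t$ and $G_t$. For (3.1), take $z_t=(x_t,u_{t-k},\dots,u_{t-1})$ and start with zero stored inputs. The noise lies in a fixed subset $\mathcal W$ of the ball of radius $W$.

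A *design* $\pi_t(z;\theta)$ gives the oracle's input when the parameter is $\theta$. Its closed loop is
$$\Phi_t^\theta(z)=F_t(z)+S_t(z)\pi_t(z;\theta)+G_t(z)\theta.$$
The comparator follows $z^c_{t+1}=\Phi^\alpha_t(z^c_t)+w_t$, with the same initial state and noise as the controller. For known costs $c_t$, the *realized regret* is
$$R_T=\sum_{t=0}^{T-1}\big(c_t(z_t)-c_t(z_t^c)\big).$$
For (3.1) and (3.3) we take the cost $\|x\|^2$, so $\mathbb E R_T$ extends the control regret of Boffi et al. (2020). We set $c_t=0$ for $t\ge T$ and abbreviate $G_t=G_t(z_t)$.

### 3.1 Parameter Update Algorithm

Let $T\ge\max\{p,2\}$, let $\rho$ be the rate in Assumption 4.2, and put
$$H=k+\Big\lceil\frac{\log T}{1-\rho}\Big\rceil,\qquad \delta=(p/T)^{1/3}.$$
Starting from $\hat\alpha_0\in\mathcal C$, form the residuals $\hat w_t=z_{t+1}-F_t(z_t)-S_t(z_t)u_t-G_t\hat\alpha_t$ and update
$$\hat\alpha_{t+1}=\Pi_{\mathcal C,t}\big[\hat\alpha_t+A_t^{-1}G_t^\top\hat w_t\big],\qquad A_t=HI+\sum_{s\le t}G_s^\top G_s.$$
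Here $\Pi_{\mathcal C,t}$ is projection in the $A_t$-norm. The controller uses the *lagged* estimate $\theta_t=\hat\alpha_{\max\{t-H,0\}}$. The lag prevents a probe from changing the estimate in use before its effect on the state has decayed.

### 3.2 Probing Algorithms

Start the $\theta$-closed loop from $z$ at time $t$ and add $v$ to its first input. Let $J_t^\theta(z,v;w)$ be the sum of its costs at times $t+1,\dots,t+H$. Define
$$g_t(z;\theta)=\nabla_v\,\mathbb E_wJ_t^\theta(z,v;w)\big|_{v=0}.$$
Let the probes $\xi_t$ be independent and uniform on $\{\pm1\}^d$, and let $\Pi_1$ be projection onto the unit ball.

**Known noise laws.** The controller plays
$$u_t=\pi_t(z_t;\theta_t)+\delta\xi_t-\Pi_1\big[\delta g_t(z_t;\theta_t)\big]. \tag{3.5}$$

**Unknown noise law.** Suppose that the noise is i.i.d. and that
$$\pi_t(z;\theta)=\mathbb E\,h_t(z,\theta,w_t,\dots,w_{t+k-1}) \tag{3.6}$$
for known functions $h_t$. Play zero while $t<H$. Afterwards, cut the past residuals into $q=\lfloor t/H\rfloor$ consecutive blocks of length $H$.

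Let $\hat\pi_s(z)$ be the average of $h_s(z,\theta_t,\cdot)$ over the blocks, using the first $k$ entries of each. Let $\hat J(v)$ be the block average of $J_t^{\theta_t}(z_t,v;\cdot)$, simulated with $\hat\pi_s$ in place of $\pi_s(\cdot;\theta_t)$. With $\mathbf e_j$ the coordinate vectors, play
$$u_t=\hat\pi_t(z_t)+\delta\xi_t-\Pi_1\Big[\big(\hat J(\delta\mathbf e_j)-\hat J(0)\big)_{j\le d}\Big]. \tag{3.7}$$
Each step requires one Newton update and $O(dt^2)$ evaluations of known functions.

## 4 Regret Bounds for Probing Algorithms

### 4.1 Incremental Stability and Predictive Designs

**Assumption 4.1 (smoothness).** For all $t,z$ and $\theta\in\mathcal C$, the norms of $S_t(z)$, $G_t(z)$, $\Phi_t^\theta(0)$ and $\nabla c_t(0)$ are at most $L$. The maps $S_t$ and $\nabla c_t$, and the Jacobian $\partial\Phi^\theta_t$, are $L$-Lipschitz.

**Assumption 4.2 (incremental stability).** There are $\gamma\ge1$ and $\rho\in(0,1)$ with the following property. For each $\theta\in\mathcal C$, any two solutions of $y_{s+1}=\Phi_s^\theta(y_s)+w_s$, $s\ge t$, with the same noise in $\mathcal W$ satisfy $\|y_s-y'_s\|\le\gamma\rho^{s-t}\|y_t-y'_t\|$.

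**Assumption 4.3 (predictive design).** For every $\alpha\in\mathcal C$, every causal controller and every $\mathcal F_t$-measurable $\theta\in\mathcal C$,
$$\|\pi_t(z_t;\theta)-\pi_t(z_t;\alpha)\|\le L\,\mathbb E_t\sum_{j=0}^k\|G_{t+j}(\theta-\alpha)\|.$$

The last assumption says that parameters which predict the next few transitions alike prescribe similar inputs. It does not require excitation. Assumption 4.2 concerns each design on its own plant, so a design for the wrong parameter need not make the true plant incrementally stable.

Call a map *regular* if its Jacobian in $x$ is bounded and Lipschitz, uniformly in $t$ and $\theta\in\mathcal C$.

**Proposition 4.4.** *In (3.1), suppose that $f(0,t)=0$, that $B$ and $Y$ are bounded, that $B^\top B$ is uniformly positive definite, and that $f,B,Y\theta$ are regular. In (3.3), suppose that the $\varphi_i$ are bounded and the $\varphi_i^\top\theta$ are regular, and set $k=n-1$.*

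*Then each system has a representation (3.4) satisfying Assumptions 4.1 and 4.3, and (3.6) holds with $h_t$ uniformly bounded and Lipschitz. Assumption 4.2 holds in each of the following cases:*

1. *for (3.1), if $f$ is exponentially incrementally stable and $W\le W_0$;*
2. *for (3.3), if $W\le W_0$;*
3. *for (3.1) with any $W$ and $k$, if $B$ is constant and $\sup_t\mathrm{Lip}(f)+2\sup_{t,\theta}\mathrm{Lip}(BY\theta)<1$.*

*The threshold $W_0>0$ depends on the system but not on $T$.*

### 4.2 Main Results

Fix $\varepsilon\in(0,1/2)$ and put $\ell=\log(T/\varepsilon)$. The symbols $C$, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $N,d,k,L,D,W,\gamma,\rho,\|z_0\|$, and on the bounds in Proposition 4.4 when it is used. They do not depend on $p$, $T$ or $\varepsilon$.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, the controller (3.5) satisfies, with probability at least $1-\varepsilon$,*
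$$R_T\lesssim p^{2/3}T^{1/3}\ell^4.$$

The noise laws in Theorem 4.5 may vary with time. If they do not, the controller need not know them.

**Theorem 4.6.** *Suppose in addition that the noise is i.i.d., and that (3.6) holds with $h_t$ bounded by $L$ and $L$-Lipschitz in all arguments. Then the controller (3.7) satisfies, with probability at least $1-\varepsilon$,*
$$R_T\lesssim p^{2/3}T^{1/3}\ell^8.$$

Both controllers keep the state bounded, so $R_T\lesssim T$ always. Taking $\varepsilon=1/(2T)$ gives the same rates for $\mathbb E\max\{R_T,0\}$, and hence for $\mathbb ER_T$.

The central step of the proof is Lemma B.4. It considers the correlation between a probe and the cost actually paid over the next $H$ steps. Every model that predicts those steps well has $\delta g_t$ close to this correlation. The estimated and true gradients are therefore close on average, even if $\theta_t$ stays far from $\alpha$.

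For comparison, the same tools give a faster rate in the smooth versions of the two settings of Boffi et al. (2020).

**Proposition 4.7.** *Consider (3.1) under the regularity conditions of Proposition 4.4 and Assumption 4.2, with known noise laws. Suppose that $k=0$ or that $Y$ does not depend on $x$. For a sufficiently small constant $\eta>0$, the law $u_t=\pi_t(z_t;\theta_t)-\Pi_1[\eta g_t(z_t;\theta_t)]$ satisfies $R_T\lesssim p\ell^2$ with probability at least $1-\varepsilon$.*

## 5 Lower Bounds for Input Delay

### 5.1 Main Result

One step of delay with a state-dependent regressor already forces the exponent $1/3$.

**Theorem 5.1.** *For every $k\ge1$ there is a time-invariant system (3.1) with $n=5$, $d=p=3$, $D=2$ and i.i.d. noise of known law, which satisfies the hypotheses of Theorem 4.6 and has the following property. For every $T\ge2k+4$ and every causal, possibly randomized controller, some $\alpha\in\mathcal C$ gives*
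$$\mathbb P\Big(R_T\ge\frac{T^{1/3}}{625}-700\Big)\ge\frac16.$$

In the construction, the oracle moves a noise-free coordinate by $a\asymp\pm T^{-1/2}$, along a cost slope $b\asymp\pm T^{-1/6}$. It gains about $abT\asymp T^{1/3}$. The controller cannot reliably detect the sign of $a$, and finding the sign of $b$ requires input energy $b^{-2}\asymp T^{1/3}$. If $a=b=0$, that energy is wasted.

### 5.2 Is Probing Necessary?

Call a controller *certainty equivalent* if $u_t=\pi_t(z_t;\theta'_t)$ for some causally chosen $\theta'_t\in\mathcal C$. The choice is arbitrary, so randomized and optimistic estimators are included. With $\theta'_t=\theta_t$, Lemmas B.2 and B.3 and Cauchy–Schwarz give $R_T=\widetilde O(\sqrt{pT})$. No other choice improves the exponent.

**Theorem 5.2.** *For every $k\ge1$ and $T\ge2k+4$ there is a system (3.1), satisfying the hypotheses of Theorem 4.6 with dimensions and constants independent of $T$, on which every certainty equivalent controller has, for some $\alpha\in\mathcal C$,*
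$$\mathbb P\Big(R_T\ge\frac{\sqrt T}{625}-700\Big)\ge\frac16.$$

## 6 Conclusion and Future Work

We have shown that losing the matching condition raises the optimal realized regret from polylogarithmic to $\widetilde\Theta(T^{1/3})$, and that certainty equivalence cannot attain this rate.

Our lower bound concerns quantiles of $R_T$ and its expected positive part. It does not extend to the signed mean $\mathbb ER_T$, where gains on some runs can offset losses on others. For that quantity we prove only the upper bound. We have also not determined the optimal dependence on $p$ or $k$, and our constants may grow exponentially with $k$. Unbounded regressors and unknown input gains are further directions.

## A Sensitivity of Incrementally Stable Systems

Fix $\theta\in\mathcal C$, a noise sequence in $\mathcal W$ and times $t\le\tau$. Consider
$$y_{s+1}=\Phi_s^\theta(y_s)+w_s,\qquad z_{s+1}=\Phi_s^\theta(z_s)+w_s+a_s,\qquad s\ge t,$$
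where $\|y_t\|,\|z_t\|,\sup_s\|a_s\|\lesssim1$. Put $\Psi_{i,s}=\partial y_i/\partial y_s$, and define the costate $\lambda_s=\sum_{i=s}^\tau\Psi_{i,s}^\top\nabla c_i(y_i)$.

**Lemma A.1.** *Under Assumptions 4.1 and 4.2:*

*(a) Both trajectories are bounded by a constant, and*
$$\|z_s-y_s\|\le\gamma\rho^{s-t}\|z_t-y_t\|+\gamma\sum_{i=t}^{s-1}\rho^{s-1-i}\|a_i\|.$$

*(b) We have $\|\lambda_s\|\lesssim1$, and the terms with $i\ge s+H$ contribute $O(1/T)$. On bounded sets, $\lambda_s$ is $O(1)$-Lipschitz in $y_s$, and $g_s(\cdot;\theta)$ is bounded and $O(1)$-Lipschitz.*

*(c) If $z_t=y_t$, then*
$$\Big|\sum_{s=t+1}^\tau\big(c_s(z_s)-c_s(y_s)\big)-\sum_{s=t}^{\tau-1}\langle\lambda_{s+1},a_s\rangle\Big|\lesssim\sum_{s=t}^{\tau-1}\|a_s\|^2.$$

*Proof.* (a) The unperturbed solutions started from $z_i$ at time $i$ and from $z_{i+1}$ at time $i+1$ differ by $a_i$ at time $i+1$. Apply Assumption 4.2 and sum over $i$. For boundedness, note that the zero sequence is a perturbed solution whose perturbations have norm at most $L+W$.

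(b) Assumption 4.2 gives $\|\Psi_{i,s}\|\le\gamma\rho^{i-s}$, and $\rho^H\le1/T$. This proves the first two claims. The costate satisfies $\lambda_s=\nabla c_s(y_s)+\partial\Phi_s^\theta(y_s)^\top\lambda_{s+1}$. For a second solution $y'$, therefore,
$$\lambda_s-\lambda'_s=\partial\Phi_s^\theta(y_s)^\top(\lambda_{s+1}-\lambda'_{s+1})+O(\|y_s-y'_s\|).$$
Unrolling gives $\|\lambda_s-\lambda_s'\|\lesssim\sum_{j\ge0}\rho^{2j}\|y_s-y'_s\|$. The claims about $g$ follow because $g_t(y_t;\theta)=S_t(y_t)^\top\mathbb E\lambda_{t+1}$ when $\tau=t+H$.

(c) Let $\Delta_s=z_s-y_s$. Then $\Delta_{s+1}=\partial\Phi_s^\theta(y_s)\Delta_s+a_s+o_s$ with $\|o_s\|\le L\|\Delta_s\|^2$. Hence
$$\sum_s\langle\nabla c_s(y_s),\Delta_s\rangle=\sum_s\langle\lambda_{s+1},a_s+o_s\rangle.$$
The terms $o_s$ and the Taylor remainders of the costs contribute $O(\sum_s\|\Delta_s\|^2)$. By (a) and Young's convolution inequality, this is $O(\sum_s\|a_s\|^2)$. ∎

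## B Omitted Proofs for the Upper Bounds

In this appendix, $u_t$ is any input determined by $(\mathcal F_t,\xi_t)$ with $\|u_t-\pi_t(z_t;\theta_t)\|\lesssim1$. All our controllers have this property. After time $T$, continue with certainty equivalence. Put
$$\tilde u_t=u_t-\pi_t(z_t;\alpha),\qquad g^*_t=g_t(z_t;\alpha),\qquad\hat g_t=g_t(z_t;\theta_t).$$
Assumption 4.3 gives $\|\tilde u_t\|\lesssim1$. Lemma A.1 with $\theta=\alpha$ then shows that $z_t$ is bounded, and so are $g_t^*$ and $\hat g_t$. Define the implementation error $r_t$, which is also bounded, by
$$u_t=\pi_t(z_t;\theta_t)+\delta(\xi_t-\hat g_t)+r_t,\qquad\mathcal E=p\ell^2+\sum_{t<T}\|r_t\|^2.$$

We use $H\lesssim\ell$ throughout. The proofs use polynomially many concentration bounds in $T$. We apply each at a level $\varepsilon'=\varepsilon/\mathrm{poly}(T)$, so that all hold together with probability at least $1-\varepsilon$. The abbreviation "w.h.p." refers to this event.

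**Lemma B.1.** *Let $m\ge1$, and let $X_t$ be a finite sequence with $X_t$ measurable at time $t+m$ of some filtration. Each of the following holds with probability at least $1-\varepsilon'$.*

*(a) If $\mathbb E_tX_t=0$ and $|X_t|\le b_t$, with $b_t$ measurable at time $t$, then for fixed $\kappa>0$,*
$$\sum_tX_t\le\frac\kappa2\sum_tb_t^2+\frac m\kappa\log\frac m{\varepsilon'}.$$

*(b) If $0\le X_t\le b$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2mb\log(m/\varepsilon')$.*

*Proof.* In (a), $\exp(\kappa X_t-\kappa^2b_t^2/2)$ has conditional mean at most one by Hoeffding's lemma. In (b), the same holds for $\exp((\frac12\mathbb E_tX_t-X_t)/b)$, since $e^{-x}\le1-x/2$ on $[0,1]$. Multiply these factors along each residue class modulo $m$, and apply Markov's inequality and a union bound. ∎

For $s\ge t$, define the mismatch
$$e_{s,t}=\|\pi_s(z_s;\theta_t)-\pi_s(z_s;\alpha)\|+\|G_s(\theta_t-\alpha)\|.$$

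**Lemma B.2.** *W.h.p., for all $0\le j\le2H$ and $0\le i<H$,*
$$\sum_{t<T+k}\|G_t(\hat\alpha_t-\alpha)\|^2\lesssim p\ell,\qquad\sum_{t<T+k-j}\|G_{t+j}(\theta_t-\alpha)\|^2\lesssim p\ell^2,\qquad\sum_{t<T-i}e_{t+i,t}^2\lesssim p\ell^2.$$

*Proof.* Let $\tilde\alpha_t=\hat\alpha_t-\alpha$, $A_{-1}=HI$ and $\nu_t=\|G_t^\top\hat w_t\|^2_{A_t^{-1}}$. The residual $\hat w_t=w_t-G_t\tilde\alpha_t$ is bounded, so
$$\nu_t\lesssim\operatorname{tr}\big(A_t^{-1}(A_t-A_{t-1})\big)\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Thus $\sum_t\nu_t\lesssim p\ell$. Nonexpansiveness of the projection gives
$$\|G_t\tilde\alpha_t\|^2\le\|\tilde\alpha_t\|^2_{A_{t-1}}-\|\tilde\alpha_{t+1}\|^2_{A_t}+2\langle G_t\tilde\alpha_t,w_t\rangle+\nu_t.$$
By Lemma B.1(a), the noise terms sum to at most $\frac12\sum_t\|G_t\tilde\alpha_t\|^2+C\ell$. Summing proves the first bound.

Nonexpansiveness also gives $\|\hat\alpha_{t+1}-\hat\alpha_t\|^2\le\nu_t/H$. At most $3H$ updates separate $\theta_t$ from $\hat\alpha_{t+j}$. By Cauchy–Schwarz, $\sum_t\|\hat\alpha_{t+j}-\theta_t\|^2\le9H\sum_t\nu_t\lesssim p\ell^2$. The second bound follows.

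Finally, Assumption 4.3 gives $e_{s,s-i}^2\lesssim\mathbb E_s\sum_{j=0}^k\|G_{s+j}(\theta_{s-i}-\alpha)\|^2$. Apply Lemma B.1(b) with $m=k+1$, followed by the second bound. ∎

**Lemma B.3.** *W.h.p.,*
$$R_T\le\sum_{t<T}\langle g_t^*,\tilde u_t\rangle+C\sum_{t<T}\|\tilde u_t\|^2+C\ell^2.$$

*Proof.* For each $t$, consider the trajectory that follows the controller before time $t$ and the oracle from then on. Consecutive trajectories of this kind differ by the single perturbation $S_t(z_t)\tilde u_t$, and their cost differences sum to $R_T$. By Lemma A.1(b) and (c),
$$R_T\le\sum_t\langle\Gamma_t,\tilde u_t\rangle+C\sum_t\|\tilde u_t\|^2+C,\qquad\Gamma_t=\nabla_vJ_t^\alpha(z_t,0;w).$$
The vector $\Gamma_t$ is bounded and depends only on $z_t$ and $w_t,\dots,w_{t+H-1}$. Its mean given $(\mathcal F_t,\xi_t)$ is $g_t^*$. Apply Lemma B.1(a) in this filtration to $\langle\Gamma_t-g^*_t,\tilde u_t\rangle$, with $m=H$, $b_t=C\|\tilde u_t\|$ and $\kappa=1$. ∎

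**Lemma B.4 (probing identifies the gradient).** *W.h.p.,*
$$\sum_{t<T}\|\hat g_t-g_t^*\|^2\lesssim H^2\big(\delta^2T+\delta^{-2}\mathcal E\big).$$

*Proof.* Fix $t<T$, put $\tau=\min\{t+H,T\}$, and define
$$K_t=\sum_{s=t+1}^\tau c_s(z_s),\qquad M_t=\sum_{s=t}^{\tau-1}\big(e_{s,s}+e_{s,t}+\|r_s\|\big).$$
We claim that for both $\theta=\alpha$ and $\theta=\theta_t$,
$$\big\|\mathbb E_t[\xi_tK_t]-\delta g_t(z_t;\theta)\big\|\lesssim H\delta^2+\mathbb E_tM_t. \tag{B.1}$$

The actual trajectory is the $\theta$-closed loop perturbed by
$$a_s=\delta S_s(z_s)\big(\xi_s-g_s(z_s;\theta_s)\big)+m_s,$$
where
$$m_s=S_s(z_s)\big(\pi_s(z_s;\theta_s)-\pi_s(z_s;\theta)+r_s\big)+G_s(\alpha-\theta).$$
For either choice of $\theta$, we have $\|m_s\|\lesssim1$ and $\sum_s\|m_s\|\lesssim M_t$. Hence $\sum_s\|a_s\|^2\lesssim H\delta^2+M_t$.

Let $y$ be the unperturbed $\theta$-trajectory with $y_t=z_t$, and set
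$$\bar a_s=\delta S_s(y_s)\big(\xi_s-g_s(y_s;\theta_s)\big).$$
Lemma A.1(a) gives $\sum_s\|z_s-y_s\|\lesssim H\delta+M_t$. Since $S_s$ and $g_s$ are bounded and Lipschitz, $\sum_s\|a_s-\bar a_s\|\lesssim H\delta^2+M_t$. Lemma A.1(c) now yields
$$K_t=\sum_{s=t+1}^\tau c_s(y_s)+\sum_{s=t}^{\tau-1}\langle\lambda_{s+1},\bar a_s\rangle+O(H\delta^2+M_t).$$

Because of the lag, $\theta_s$ is $\mathcal F_t$-measurable for every $s<\tau$. So $y_s$, $\lambda_s$ and $g_s(y_s;\theta_s)$ depend only on $\mathcal F_t$ and the process noise. Multiply the last display by $\xi_t$ and take $\mathbb E_t$. All explicit terms vanish except the one containing $\xi_t$. Since $\mathbb E\xi_t\xi_t^\top=I$, that term equals $\delta S_t(z_t)^\top\mathbb E_t\lambda_{t+1}=\delta g_t(z_t;\theta)$. This proves (B.1).

The correlation $\mathbb E_t[\xi_tK_t]$ is the same for both choices of $\theta$. Subtracting and squaring gives
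$$\|\hat g_t-g_t^*\|^2\lesssim H^2\delta^2+\delta^{-2}H\,\mathbb E_tQ_t,\qquad Q_t=\sum_{s=t}^{\tau-1}\big(e_{s,s}^2+e_{s,t}^2+\|r_s\|^2\big).$$
Each $Q_t$ is $O(H)$ and $\mathcal F_{t+H}$-measurable, and $\sum_tQ_t\lesssim H\mathcal E$ by Lemma B.2. Lemma B.1(b) gives $\sum_t\mathbb E_tQ_t\lesssim H\mathcal E+H^2\ell\lesssim H\mathcal E$. ∎

**Proof of Theorem 4.5.** Write $\tilde u_t=v_t+\delta\xi_t-\delta\hat g_t$. Then $\|v_t\|\le e_{t,t}+\|r_t\|$, so $\sum_t\|v_t\|^2\lesssim\mathcal E$ and $\sum_t\|\tilde u_t\|^2\lesssim\mathcal E+\delta^2T$. Two uses of Young's inequality give
$$\langle g_t^*,v_t-\delta\hat g_t\rangle=\langle g_t^*,v_t\rangle-\delta\|g_t^*\|^2+\delta\langle g_t^*,g_t^*-\hat g_t\rangle\le\frac{\|v_t\|^2}{2\delta}+\frac\delta2\|\hat g_t-g_t^*\|^2.$$
Lemma B.1(a) gives $\sum_t\delta\langle g^*_t,\xi_t\rangle\lesssim\delta^2T+\ell$. Combining these bounds with Lemmas B.3 and B.4,
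$$R_T\lesssim\delta^2T+\ell^2\delta^3T+\ell^2\mathcal E/\delta. \tag{B.2}$$
For (3.5), $r_t$ is only the clipping error, so $\|r_t\|=\max\{\delta\|\hat g_t\|-1,0\}\le\delta^2\|\hat g_t\|^2$. Since $\delta^4T\le p$, we get $\mathcal E\lesssim p\ell^2$. Substitute $\delta=(p/T)^{1/3}$ into (B.2). ∎

**Proof of Theorem 4.6.** By (B.2), it suffices to show $\mathcal E\lesssim p\ell^6$. The first $H$ steps contribute $O(H)$. For $t\ge H$, put $\zeta_t=H\sqrt{p\ell/t}$. Since $q\ge t/(2H)$, Lemma B.2 and Cauchy–Schwarz give
$$\frac1q\sum_{s<t}\|\hat w_s-w_s\|\lesssim\zeta_t. \tag{B.3}$$
Each simulated trajectory is the $\theta_t$-closed loop, driven by a block of the true noise and subject to bounded perturbations. By Lemma A.1(a), all simulated states lie in a fixed ball.

The blocks of true noise are i.i.d. For $z$ in this ball and $v\in\{0,\delta\mathbf e_1,\dots,\delta\mathbf e_d\}$, consider the functions
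$$h_s(z,\theta,\cdot)\qquad\text{and}\qquad\frac1H\Big(J_t^\theta(z,v;\cdot)-\sum_{s=t+1}^{t+H}c_s(0)\Big).$$
Both are bounded and $O(1)$-Lipschitz in $(z,\theta)$. For the second, this follows from Lemma A.1(a), because $\Phi^\theta_s$ is Lipschitz in $\theta$.

Apply Hoeffding's inequality on a $1/T$-net in $(z,\theta)$, which has at most $(CT)^{N+p}$ points. W.h.p., the averages of these functions over the true blocks are within $O(\sqrt{p\ell/q})=O(\zeta_t)$ of their means. This holds uniformly in $(z,\theta)$, and therefore at data-dependent arguments.

Together with (B.3), this gives $\|\hat\pi_s(z)-\pi_s(z;\theta_t)\|\lesssim\zeta_t$ on the ball, for $t\le s<t+H$. The simulation errors therefore have total norm $O(H\zeta_t)$ on average over the blocks. By Lemma A.1(a),
$$|\hat J(v)-\mathbb E_wJ_t^{\theta_t}(z_t,v;w)|\lesssim H\zeta_t.$$
By Lemma A.1(c), the vector of exact finite differences is $\delta\hat g_t+O(\delta^2)$. The map $\Pi_1$ is nonexpansive, so $\|r_t\|\lesssim H\zeta_t+\delta^2$. Hence $\sum_t\|r_t\|^2\lesssim H+H^4p\ell\log T+\delta^4T\lesssim p\ell^6$. ∎

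**Proof of Proposition 4.7.** If $k=0$, then $\Phi^\theta=f$ and $\hat g_t=g_t^*$.

If $Y$ does not depend on $x$, obtain $z'_t$ from $z_t$ by adding $Y(t+j)(\alpha-\theta_t)$ to the stored input $u_{t-k+j}$, for each $j<k$. The $\theta_t$-closed loop from $z_t$ and the $\alpha$-closed loop from $z'_t$ have the same $x$-trajectory, including under a small input offset. So $\hat g_t=g_t(z_t';\alpha)$, and
$$\|\hat g_t-g_t^*\|\lesssim\sum_{j<k}\|G_{t+j}(\theta_t-\alpha)\|.$$

Choose $\eta$ small enough that clipping never occurs. In both cases $\tilde u_t=v_t-\eta g_t^*$, with $\sum_t\|v_t\|^2\lesssim p\ell^2$ by Lemma B.2. The constant $C$ in Lemma B.3 does not depend on $\eta$, and for $\eta\le1/(4C)$,
$$\langle g_t^*,\tilde u_t\rangle+C\|\tilde u_t\|^2\le\langle g_t^*,v_t\rangle-\frac\eta2\|g_t^*\|^2+2C\|v_t\|^2\le\Big(\frac1{2\eta}+2C\Big)\|v_t\|^2.$$
Summing over $t$ completes the proof. ∎

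## C Verifying the Assumptions

**Proof of Proposition 4.4.**

*Smoothness.* If $k\ge1$ and $B$ depends on $x$, pass the stored input through a smooth bounded cutoff before multiplying by $B$. All inputs in our algorithms and their analysis are bounded in terms of $D$, $d$ and $\sup\|Y\|$. Choose the cutoff to be the identity on that range, so that no relevant trajectory changes.

In both models, $h_t$ is then a bounded regular function composed with at most $k$ regular one-step maps. These maps are also Lipschitz in $\theta$ and in the noise. This gives (3.6) and Assumption 4.1.

*Predictive property.* For (3.1), let $x^\theta$ be the $k$-step rollout from $z_t$ with parameter $\theta$, driven by the actual future noise. The actual states are the same rollout with parameter $\alpha$. For $t\le s<t+k$,
$$\|x^\theta_{s+1}-x_{s+1}\|\le C\|x_s^\theta-x_s\|+\|G_s(\theta-\alpha)\|.$$
At $s=t+k$, positive definiteness of $B^\top B$ gives
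$$\|Y(x_s^\theta,s)\theta-Y(x_s,s)\alpha\|\lesssim\|x_s^\theta-x_s\|+\|G_s(\theta-\alpha)\|.$$
Unroll and take $\mathbb E_t$. For (3.3), apply the same argument to the coordinates $x^i_{t+j}$ with $i+j\le n$. They obey a closed recursion that contains no input.

*Stability in cases 1 and 2.* First take $W=0$ and start at time $t$. In (3.1), the prediction is exact. From time $t+k$ on, $x$ follows $f$ and the stored inputs are Lipschitz functions of $x$. In (3.3), we have $x^1_s=x_s^{\rm ref}$ for $s\ge t+n$. The identity $x_s^{i+1}=x^i_{s+1}-\varphi_i(x_s^{1:i},s)^\top\theta$ then determines $x_s$ independently of $x_t$.

In either case there is an $m$ such that every $m$-step closed-loop map has Jacobian of norm at most $1/4$. With noise, the one-step maps $\Phi^\theta_s+w_s$ and their Jacobians change uniformly by $O(W)$. For small $W$, the $m$-step maps are therefore $1/2$-Lipschitz, which implies Assumption 4.2.

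*Stability in case 3.* Let $\kappa_f$ and $\kappa_Y$ be the two Lipschitz bounds. For two initial states at time $t$, let $\Delta_s$ be the supremum of $\|x_s-x'_s\|$ over common noise sequences. For $s\ge t+k$, formula (3.2) gives $\|B(u_{s-k}-u'_{s-k})\|\le\kappa_Y\Delta_s$. Hence $\Delta_{s+1}\le(\kappa_f+2\kappa_Y)\Delta_s$. The first $k$ steps are Lipschitz, so the differences in the states and stored inputs decay geometrically. ∎

## D Omitted Proofs for the Lower Bounds

### D.1 The System

Let $\chi$ be smooth and odd with bounded derivatives, equal to the identity on $[-2,2]$, and such that $|\chi(x)|\le\min\{|x|,3\}$. Put $\psi(x)=-\chi(x^2)\chi(x^3)$, where superscripts on $x$ and $u$ denote coordinates.

Let $\sigma_0=1$, and let $\sigma_1,\sigma_2,\dots$ be uniform signs. Let $\omega_t,\omega_t'$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. All these variables are independent. Starting from $x_0=(1,0,0,0,0)$, consider
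$$\begin{aligned}
x^1_{t+1}&=\sigma_{t+1},\qquad x^2_{t+1}=x^1_t,\\
x^3_{t+1}&=u^1_{t-k}-\alpha_1\chi(x^1_t)+\omega_t,\\
x^4_{t+1}&=\psi(x_t)+u^2_{t-k}-\alpha_2\psi(x_t),\\
x^5_{t+1}&=x^1_t+u^3_{t-k}-\alpha_3\chi(x^1_t)\chi(x^4_t)+\omega'_t.
\end{aligned}$$
This is (3.1), with $B$ the last three columns of the identity and
$$f(x)=(0,x^1,0,\psi(x),x^1),\qquad Y(x)=\operatorname{diag}\big(\chi(x^1),\psi(x),\chi(x^1)\chi(x^4)\big).$$
The regularity conditions of Proposition 4.4 hold.

Since $k\ge1$, the sign $\sigma_{t+k}$ is independent of $\mathcal F_t$ and $x^4_{t+k}$. The first and third components of $\pi_t(z;\theta)$ therefore vanish for all $z$ and $\theta$. The second depends on the state only through $x_t^1$ and $u^1_{t-1}$. It equals $\theta_1\theta_2$ when $x^1_t=\pm1$, $u^1_{t-1}=0$ and $|\theta_1|\le1$. (In this appendix, subscripts on $\theta$ denote coordinates.)

Reading the equations in order shows that two closed-loop solutions with common noise coincide after $k+3$ steps. The closed loop is Lipschitz, so Assumption 4.2 holds. Similarly, the noisy nominal system forgets its initial state in three steps.

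### D.2 A Pathwise Regret Inequality

We use parameters $\alpha=(a,1,b)$ with $a^2T\le1$, $|b|\le1$ and $ab\ge0$. Write
$$y_t=x^4_t,\qquad\mu_t=u^1_{t-k},\qquad\nu_t=u^3_{t-k}.$$
Then $y_t=u^2_{t-k-1}$ for $t>k$, and $y_t=0$ otherwise. The oracle has $y^c_t=a\mathbf 1\{t>k\}$.

We may set to zero all input components that do not occur among $y_t,\mu_t,\nu_t$ with $t\le T-2$, since this cannot increase $R_T$. Define
$$U_t=y_t^2+\mu_t^2+\nu_t^2,\qquad U=\sum_{t=0}^{T-2}U_t,\qquad V=\sum_{t=0}^{T-2}\chi(y_t).$$
Then $U$ is the controller's total input energy.

**Lemma D.1.** *If $T\ge2k+4$, then with probability at least $0.99$,*
$$R_T\ge\tfrac12U-2bV+abT-700.$$

*Proof.* Expanding the squares gives
$$R_T=-a^2+\sum_{t=0}^{T-2}\Big[U_t-(y_t^c)^2+(1-b\chi(y_t))^2-(1-by_t^c)^2+Z_t\Big],$$
where
$$Z_t=2\mu_t(\omega_t-a\sigma_t)+2\nu_t\big(\sigma_t(1-b\chi(y_t))+\omega'_t\big)-2b\sigma_t\omega'_t\big(\chi(y_t)-y_t^c\big).$$
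We have $Z_0=0$. For $t\ge1$, the values $y_t,\mu_t,\nu_t$ are determined by the controller's random seed and by $(\sigma_j,\omega_j,\omega'_j)_{j<t}$. So the $Z_t$ are martingale differences, with $|Z_t|\le12\sqrt{U_t+a^2}$.

Apply Lemma B.1(a) to $-Z_t$ with $\kappa=1/144$. With probability at least $0.99$, it gives $\sum_tZ_t\ge-\frac12(U+a^2T)-664$. The other terms in the bracket total at least $U_t-2b\chi(y_t)+2by^c_t-2(y_t^c)^2$. Therefore
$$R_T\ge\tfrac12U-2bV+2ab(T-k-2)-3a^2T-664,$$
which implies the claim. ∎

### D.3 Change of Measure

Let $\mathbb P_{a,b}$ be the law of the seed and the trajectory under $(a,1,b)$. Put $c=1/25$.

**Lemma D.2.** *Let $\Lambda\ge1$, $|a|=c/\sqrt T$ and $|b|=c/\sqrt\Lambda$. For $\varsigma\in\{\pm1\}$, the event $\mathcal A=\{U\le\Lambda,\ \varsigma V\le0\}$ satisfies $\mathbb P_{a,b}(\mathcal A)\ge\mathbb P_{0,0}(\mathcal A)-0.09$.*

*Proof.* Modify the controller so that it plays zero from the first time its input energy would exceed $\Lambda$. Under either parameter, $\mathcal A$ is the event that the modification is never triggered and $\varsigma V\le0$. It therefore suffices to bound the total variation distance between the two modified laws, for each fixed seed.

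The square root of the density of $\omega_t$ is absolutely continuous, and its squared derivative integrates to $\pi^2/4$. The Hellinger affinity between this density and its shift by $h$ is thus at least $1-\pi^2h^2/8$.

Given the history, the two laws of $x_{t+1}$ differ only by shifts of sizes $|a|$ and $|b\chi(y_t)|$ in independent coordinates. Their affinity $\beta_t$ is at least $1-\pi^2(a^2+b^2y_t^2)/8$. On every path of the modified controller,
$$\prod_{t=0}^{T-2}\beta_t\ge1-\frac{\pi^2}8(a^2T+b^2\Lambda)=1-\frac{\pi^2c^2}4.$$
The geometric mean of the two transition kernels, divided by $\beta_t$, is a probability kernel. The affinity $\beta$ of the two path laws is the expectation of $\prod_t\beta_t$ under these kernels. Hence the total variation distance is at most $\sqrt{2(1-\beta)}\le\pi c/\sqrt2<0.09$. ∎

**Proof of Theorem 5.1.** Take $\Lambda=T^{1/3}$. Suppose first that $\mathbb P_{0,0}(U>\Lambda)\ge1/5$. By Lemma D.1, under $\alpha=(0,1,0)$ we have $R_T\ge\Lambda/2-700$ with probability at least $0.19$.

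Otherwise, some sign $\varsigma$ satisfies $\mathbb P_{0,0}(U\le\Lambda,\ \varsigma V\le0)\ge2/5$. Choose $a=\varsigma c/\sqrt T$ and $b=\varsigma c/\sqrt\Lambda$. By Lemmas D.1 and D.2, with $\mathbb P_{a,b}$-probability at least $0.3$ we have $bV\le0$ and
$$R_T\ge abT-700=c^2\sqrt{T/\Lambda}-700=\frac{T^{1/3}}{625}-700.$$
Both cases give the claim. ∎

**Proof of Theorem 5.2.** Multiply the first diagonal entry of $Y$ by $c/\sqrt T$. The assumptions continue to hold with constants independent of $T$. Lemmas D.1 and D.2 apply with $a=c\alpha_1/\sqrt T$.

A certainty equivalent controller now plays $(0,c\theta_1\theta_2/\sqrt T,0)$ at each step, for some $\theta\in\mathcal C$. Since $|\theta_1\theta_2|\le2$, it always has $U\le4c^2\le1$. The second case of the preceding proof therefore applies with $\Lambda=1$ and $\alpha=(\varsigma,1,\varsigma c)\in\mathcal C$. It gives $R_T\ge\sqrt T/625-700$ with probability at least $0.3$. ∎
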